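# Nonparametric variance estimation from normal replicates: the minimax rate is atypical for non-integer Hölder smoothness above one

Claude

*Autonomous unpublished manuscript*

## Summary

Each of $n$ genes is measured a fixed number $m\ge2$ of times, with normal errors whose variance is an unknown function $g$ of the gene's unobserved mean. The means lie in a known bounded interval and have a bounded density. The function $g$ is positive, has a known upper bound, and has non-integer Hölder smoothness $\beta>1$. The minimax integrated mean squared error is then $(\log n)^{-2\beta+o(1)}$. We show that this rate is exceptional. Every variance function in an open dense set has a neighbourhood on which one explicit estimator attains an exponent strictly larger than $2\beta$. The set also has probability one under random wavelet perturbations of any function. No estimator attains an exponent above $4\beta$ on any neighbourhood, and ours comes arbitrarily close to $4\beta$ on neighbourhoods of suitable Weierstrass functions. The gain disappears if the variance-mean relationship holds only on average. The results also hold for regression with normal errors of known variance in both variables.

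*Some key words:* Christoffel–Darboux kernel; Deconvolution; Local minimax rate; Measurement error; Microarray; Self-similarity; Variance function estimation.

## 1. Introduction

Expression studies have many genes and few replicates, so variances are usually estimated by pooling genes of similar intensity. Carroll & Wang (2008) formalized this practice by the model

$$Y_{i,j}=X_i+g^{1/2}(X_i)\varepsilon_{i,j},\qquad i=1,\dots,n;\quad j=1,\dots,m. \tag{1}$$

The means $X_i$ are an unobserved sample from a distribution $F$, and the errors are independent $N(0,1)$ variables, independent of the means. They showed that smoothing sample variances against sample means is inconsistent, as is direct simulation extrapolation. Their permutation version is consistent when its exact extrapolant is known. They left open how accurately $g$ can be estimated.

Wang et al. (2009) and Mandel et al. (2013) treat parametric $g$. Fan et al. (2010) let the variance depend on an observed intensity, and Nandy et al. (2026) study tests based on a fitted trend. For nonparametric $g$, the natural guide is deconvolution theory. Normal measurement error gives logarithmic minimax rates for regression (Fan & Truong, 1993), compactly supported densities (Meister, 2007) and manifolds (Genovese et al., 2012). Faster rates are obtained by assuming more smoothness (Comte & Taupin, 2007) or an algebraic equation of fixed degree (González-Sanz et al., 2025).

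This article shows that faster rates also come from a lack of smoothness. The latent points $\{X_i,g(X_i)\}$ lie exactly on a curve. When that curve is irregular at many scales, its irregularities help to locate points along it. For non-integer $\beta>1$, almost all functions of Hölder smoothness $\beta$ are irregular enough, in the two senses of Theorem 2, and near each of them the minimax rate is beaten by a power of $\log n$. We also find the limit of this effect: the rate can be nearly squared, but not more than squared.

Section 2 gives the estimator and the worst-case rate. Section 3 contains the main results, and §4 applies them to regression. Proofs are in the Appendix.

## 2. An estimator and its worst-case risk

### 2.1. Setting

Throughout, $m\ge2$ is fixed, $F$ is supported on $[0,1]$, and $0\le g\le B$ with $B$ known. The risk of an estimator $\tilde g$ is

$$\mathrm{IMSE}(\tilde g)=E\int\{\tilde g(x)-g(x)\}^2\,dF(x).$$

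Fix a non-integer $\beta>1$ and put $r=\lfloor\beta\rfloor$. The Hölder space $C^\beta$ has norm

$$\|g\|_\beta=\max_{l\le r}\sup_x|g^{(l)}(x)|+\sup_{x\ne x'}\frac{|g^{(r)}(x)-g^{(r)}(x')|}{|x-x'|^{\beta-r}}.$$

By a *ball* we mean a set $\mathcal B(g_0,\delta)=\{g:\|g-g_0\|_\beta\le\delta\}$ with $g_0\in C^\beta$ and $0<\delta<g_0<B-\delta$. Let $\mathcal F$ consist of the distributions on $[0,1]$ with density at most a fixed number $f_{\max}\ge1$. The minimax risk on a ball is

$$R_n(g_0,\delta)=\inf_{\tilde g}\ \sup_{g\in\mathcal B(g_0,\delta),\,F\in\mathcal F}\mathrm{IMSE}(\tilde g).$$

### 2.2. The estimator

Let $\bar Y_i$ and $S_i$ be the sample mean and variance of gene $i$. Put $\mu_l=E[\{\chi^2_{m-1}/(m-1)\}^l]$ and $d=\lfloor\log n/(\log\log n)^2\rfloor$.

**Step 1.** For $a+b\le2d$, compute

$$H_{i,a,b}=\sum_{0\le l\le a/2}\frac{a!}{l!\,(a-2l)!\,(-2m)^l}\,\bar Y_i^{a-2l}\,\frac{S_i^{b+l}}{\mu_{b+l}}. \tag{2}$$

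Given $X_i$, the statistics $\bar Y_i$ and $S_i$ are independent. The formula for the mean of a Hermite polynomial therefore gives $E(H_{i,a,b}\mid X_i)=X_i^ag^b(X_i)$.

**Step 2.** Let $z(x,v)$ be the vector of monomials $x^av^b$ with $a+b\le d$. Let $\hat M$ be the matrix whose entry in position $\{(a,b),(a',b')\}$ is $n^{-1}\sum_iH_{i,a+a',b+b'}$. Put $G=\hat M+2n^{-1/3}I$.

**Step 3.** Let $\hat g(x)$ be the smallest minimizer over $v\in[0,B]$ of

$$\Lambda(x,v)=z(x,v)^{\mathrm T}G^{-1}z(x,v).$$

If $G$ is not positive definite, set $\hat g=B$.

The estimator uses no knowledge of $\beta$ or $F$. Its ingredients are known. Unbiased estimators like (2) appear in Stefanski et al. (2005), and González-Sanz et al. (2025) use a debiased moment matrix of fixed degree. Step 3 is the Christoffel–Darboux approximant of Marx et al. (2021), who obtain $L^1$ error $O(d^{-1/2})$ for Lipschitz functions from exact moments.

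### 2.3. The worst case

The first theorem provides the benchmark.

**Theorem 1.**

(a) *For every continuous $g$ and every $F$, $\mathrm{IMSE}(\hat g)\to0$.*

(b) *For each $L$, $\mathrm{IMSE}(\hat g)\le(\log n)^{-2\beta+o(1)}$, uniformly over $\|g\|_\beta\le L$ and all $F$.*

(c) *If the centre $g_0$ of a ball has $r+1$ continuous derivatives, then $R_n(g_0,\delta)\ge c(\log n)^{-2\beta}$ for some $c>0$ and all large $n$.*

Minimax lower bounds are customarily proved by perturbing a smooth function, as in (c). In a linear inverse problem with additive noise, the centre of the ball makes no difference. Here it does.

## 3. Asymptotic results for typical variance functions

For an interval $I$, let $E_I(g)$ be the error of best uniform approximation to $g$ on $I$ by polynomials of degree at most $r$. Taylor's theorem gives $E_I(g)\le\|g\|_\beta|I|^\beta$.

Call a dyadic interval $I$ *$(c_0,T)$-rough* if $E_{I'}(g)\ge c_0|I'|^\beta$ for every dyadic $I'\subset I$ with $2^{-T}|I|\le|I'|<|I|$.

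**Definition.** A function $g\in C^\beta$ is *rough* if there is a $c_0>0$ with the following property. For each integer $T\ge1$ there is an $\alpha>0$ such that, for every $\nu\ge1$ and all $x$ outside a set of Lebesgue measure at most $\alpha^{-1}e^{-\alpha\nu}$, at least $\alpha\nu$ of the dyadic intervals of lengths $1,2^{-T},\dots,2^{-(\nu-1)T}$ containing $x$ are $(c_0,T)$-rough.

A simple sufficient condition is

$$E_I(g)\ge c_0|I|^\beta\quad\text{for all dyadic intervals }I. \tag{3}$$

This is a local form of the self-similarity conditions used for adaptive confidence sets (Picard & Tribouley, 2000; Giné & Nickl, 2010). Part (a) below is in the spirit of Giné and Nickl's result that such conditions are generic. Part (b) is the main result.

To describe random functions, take a compactly supported orthonormal wavelet with $r+1$ continuous derivatives and $r+1$ vanishing moments (Daubechies, 1992). Let $\psi$ be a member of its basis that is supported in $[0,1]$. For dyadic $I$ with left endpoint $a_I$, put $\psi_I(x)=\psi\{(x-a_I)/|I|\}$.

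**Theorem 2.**

(a) *The rough functions form an open dense subset of $C^\beta$. Moreover, let $g_1\in C^\beta$ and $\tau>0$, and let the $\xi_I$ be independent and uniform on $[-\tau,\tau]$. Then, with probability one, the function*

$$g_1+\sum_I\xi_I|I|^\beta\psi_I \tag{4}$$

*is rough.*

(b) *If $g_0$ is rough and $0<g_0<B$, there are $\delta,\eta>0$ such that, for all large $n$,*

$$\sup_{g\in\mathcal B(g_0,\delta),\,F\in\mathcal F}\mathrm{IMSE}(\hat g)\le(\log n)^{-2\beta-\eta}.$$

The next theorem determines the largest possible gain.

**Theorem 3.**

(a) *For every ball, $R_n(g_0,\delta)\ge c(\log n)^{-4\beta}$ for some $c>0$ and all large $n$.*

(b) *For every $\eta>0$ there is an integer $K$ with the following property. Let $g_1$ be a polynomial, let $\tau>0$, and suppose that*

$$g_0(x)=g_1(x)+\tau\sum_{l\ge0}K^{-(2l+1)\beta}\cos(K^{2l+1}x) \tag{5}$$

*satisfies $0<g_0<B$. Then there is a $\delta>0$ such that, for all large $n$, $\mathrm{IMSE}(\hat g)\le(\log n)^{-4\beta+\eta}$ for every $g\in\mathcal B(g_0,\delta)$ and every $F$.*

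Thus the minimax exponents of balls have minimum $2\beta$ and supremum $4\beta$. Since $\tau$ may be arbitrarily small, balls with exponent near $4\beta$ occur arbitrarily close to every smooth variance function.

Carroll & Wang (2008, §6) caution that a variance-mean relationship might hold only on average. That distinction changes the rate.

**Theorem 4.** *Replace $g(X_i)$ in (1) by a random variance $V_i\in(0,B]$. Suppose that the pairs $(X_i,V_i)$ are independent and identically distributed, are independent of the errors, and satisfy $E(V_i\mid X_i)=g(X_i)$, with the conditional law otherwise unrestricted. Then the minimax risk on every ball is at least $c(\log n)^{-2\beta}$ for some $c>0$ and all large $n$.*

**Remark 1.** All three lower bounds hold even when $F$ is known to be uniform.

**Remark 2.** The idea behind the upper bounds is as follows. The data determine the moments of $\{X,g(X)\}$ up to a degree $d$ of roughly $\log n$. Polynomials in $x$ alone resolve distances of order $1/d$. There are, however, about $d^2/2$ monomials in $(x,v)$, and on a rough graph they are far from linearly dependent. Some combination must therefore vary unusually fast along the graph, which improves the resolution somewhere by a constant factor. The argument can be repeated inside each interval already resolved, and the factors multiply to a power of $d$.

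Related ideas occur in complex analysis. Bos et al. (1995) characterize algebraic manifolds by bounds on tangential derivatives of polynomials. Diederich & Fornæss (1982) construct a smooth curve that is not pluripolar, and Coman et al. (2005) count dimensions of polynomial spaces on graphs.

## 4. Application to regression with errors in variables

Suppose that we observe

$$W_i=X_i+\sigma_1\varepsilon_{i,1},\qquad Z_i=g(X_i)+\sigma_2\varepsilon_{i,2}, \tag{6}$$

with $X_i$, $g$ and the errors as before, and with $\sigma_1,\sigma_2>0$ known. Replace (2) by

$$\sigma_1^a\sigma_2^b\,\mathrm{He}_a(W_i/\sigma_1)\,\mathrm{He}_b(Z_i/\sigma_2),$$

where $\mathrm{He}_a$ is the monic Hermite polynomial for the standard normal law.

**Corollary 1.** *Theorems 1–3 hold in model (6).*

There is no conflict with the lower bounds of Fan & Truong (1993), which concern the worst case. The corollary shows that, with a bounded covariate and known normal errors in both variables, the worst case is unrepresentative.

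## 5. Discussion

The gain $\eta$ in Theorem 2 depends on the function, and the value produced by the proof is small. We have not found the exact exponent at a given rough function. We show only that it lies in $(2\beta,4\beta]$ and can approach the upper end. Integer $\beta$ and $\beta<1$ are not covered.

The results concern the information in the model. The tuning in §2.2 was chosen to simplify the proofs, and no claim is made about performance at the sample sizes of current experiments. Theorem 4 does carry a message for the design of methods: no guarantee that uses the variance-mean relationship only through $E(S_i\mid X_i)=g(X_i)$ can reach the rates found here.

## Appendix: Proofs

### Preliminaries

Positive constants $c$ and $C$ may change from line to line. For a polynomial $P$, let $|P|_1$ be the sum of the absolute values of its coefficients. Define its *size* by

$$N(P)=\deg P+\log^+|P|_1,$$

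where $\deg$ is total degree. Then $N(PP')\le N(P)+N(P')$.

We use two classical facts about a univariate polynomial $q$ of degree at most $s$ (Borwein & Erdélyi, 1995, §5.1).

* *Chebyshev's inequality.* If $|q|\le1$ on $[-1,1]$, then $|q(u)|\le(2|u|)^s$ for $|u|\ge1$.
* *Remez's inequality.* If $|q|\le\omega$ on a subset of measure $\lambda$ of a fixed bounded interval, then $|q|_1\le(C/\lambda)^s\omega$, where $C$ depends only on the interval.

Put $J=\lceil(\log\log n)^2\rceil$ and $k=\lfloor d/J\rfloor$, so that $k=(\log n)^{1-o(1)}$. Call a point $x_0$ *regular* if

$$|P\{x_0,\hat g(x_0)\}|\le2\sup_x|P\{x,g(x)\}|+2e^{-k}\quad\text{whenever }N(P)\le k. \tag{A1}$$

**Lemma 1.** *For all large $n$, uniformly in $g$ and $F$, the following holds with probability at least $1-n^{-1/4}$: all points outside a set of $F$-measure at most $e^{-J}$ are regular.*

*Proof.* Normal and chi-squared moment bounds give $E(H_{i,a,b}^2)\le e^{Cd\log d}=n^{o(1)}$. Let

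$$M=E\hat M=\int z\{x,g(x)\}\,z\{x,g(x)\}^{\mathrm T}\,dF(x).$$

The expected squared Frobenius norm of $\hat M-M$ is at most $n^{-1+o(1)}$. So, with the stated probability,

$$M+n^{-1/3}I\preceq G\preceq M+3n^{-1/3}I.$$

On this event, $\int\Lambda\{x,g(x)\}\,dF=\mathrm{tr}(G^{-1}M)\le(d+1)^2$. Hence, outside a set of $F$-measure at most $e^{-J}$,

$$\Lambda\{x_0,\hat g(x_0)\}\le\Lambda\{x_0,g(x_0)\}\le(d+1)^2e^J.$$

If $N(P)\le k$, then $P^J=w^{\mathrm T}z$ for a vector $w$ of Euclidean norm at most $e^d$. The Cauchy–Schwarz inequality gives $(w^{\mathrm T}z)^2\le\Lambda\,w^{\mathrm T}Gw$, so

$$P\{x_0,\hat g(x_0)\}^{2J}\le(d+1)^2e^J\Big[\sup_xP\{x,g(x)\}^{2J}+3n^{-1/3}e^{2d}\Big].$$

For large $n$ we have $(d+1)^2e^J\le2^{2J}$ and $3n^{-1/3}e^{2d}\le e^{-2Jk}$. Taking $2J$th roots gives (A1). ∎

Points that are not regular contribute at most $B^2(n^{-1/4}+e^{-J})$ to the risk. This is smaller than every power of $1/\log n$, so the upper bounds need only consider regular points.

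### Proof of Theorem 1(a) and (b)

Take $P=v-p(x)$ in (A1). If $N(P)\le k$, then at regular points

$$|\hat g(x_0)-g(x_0)|\le3\sup|g-p|+2e^{-k}.$$

Part (a) follows from the Weierstrass approximation theorem.

For (b), Jackson's theorem gives a $p$ of degree at most $ck$ with $\sup|g-p|\le Ck^{-\beta}$. Since $p$ is bounded on $[0,1]$, Remez's inequality gives $N(P)\le k$ if $c$ is small. Thus, at regular points,

$$|\hat g(x_0)-g(x_0)|\le Ck^{-\beta}. \tag{A2}$$

This proves (b). ∎

### Peaks

Let $\|g\|_\beta\le L$. Fix $x_0$, and let $p$ be the Taylor polynomial of $g$ of degree $r$ at $x_0$. For a scale $h\in(0,1]$ define

$$f_h(y)=h^{-\beta}(g-p)(x_0+hy),\qquad x_0+hy\in[0,1].$$

Then $|f_h(y)|\le L|y|^\beta$. All statements about $y$ refer to this domain.

A *peak* at $x_0$ and scale $h$ is a function

$$A(y)=Q\{y,f_h(y)\}\max(1,|y|)^{-\rho}$$

such that $|A|\le1$, where $Q$ is a polynomial with $Q(0,0)=1$ and $\rho$ is a positive integer. Its *order* is $\rho$ and its *size* is $N(Q)$. It has *width* $\kappa\in(0,1]$ if also $|A(y)|\le\kappa/|y|$. We use three constructions.

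*Products.* A product of peaks at one scale is a peak, and the orders add.

*Composition.* Let $A$ have width $\kappa$ and order $\rho$ at scale $h$. Let $A'$, with polynomial $Q'$, have width $\kappa'$ and order $\rho'$ at scale $\kappa h$. We have $f_{\kappa h}(y/\kappa)=f_h(y)/\kappa^\beta$ and $|A(y)|\le\max(1,|y|/\kappa)^{-1}$. Hence

$$Q'\{y/\kappa,f_h(y)/\kappa^\beta\}\,A(y)^{\rho'}$$

is bounded in modulus by $|A'(y/\kappa)|$. It is therefore a peak at scale $h$, of width $\kappa\kappa'$ and order $\rho\rho'$.

*Plain peaks.* For an integer $s\ge1$, let $s'$ be the odd member of $\{s,s+1\}$. Define the polynomial $q_s$, of degree at most $s$, by $q_s(\sin\theta)=\sin(s'\theta)/(s'\sin\theta)$. Then

$$q_s(0)=1,\qquad|q_s(u)|\le\min\{1,1/(s|u|)\}\quad(|u|\le1).$$

For $|y|\ge2$, Chebyshev's inequality gives $|q_s(y/2)|\,|y|^{-2s}\le|y|^{-s}\le2/(s|y|)$. So $Q=q_s(y/2)$ gives a peak of width $2/s$ and order $2s$. In particular, every width $\kappa$ is available at every scale with order at most $6/\kappa$.

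The next lemma shows that peaks of smaller order improve the rate.

**Lemma 2.** *Fix $L$, $C_1$, $\gamma>1$, $\zeta\in(0,1/4)$ and $\kappa>0$ with $12\kappa^{\beta-1}\le1$. Suppose that, at $x_0$ and each scale $h_i=\kappa^i$ $(i\ge0)$, there is a peak of width $\kappa$, size at most $C_1$ and order $\rho_i\le6/\kappa$. Suppose also that*

$$\prod_{l<i}\rho_l\le h_i^{-1/\gamma}\quad\text{whenever }h_i\le k^{-1/2}. \tag{A3}$$

*If $x_0$ is regular, and $n$ exceeds a bound depending only on the fixed constants, then*

$$|\hat g(x_0)-g(x_0)|\le k^{-\beta\gamma(1-2\zeta)}.$$

*Proof.* Let $Q_i$ be the polynomials of the peaks. Define $P_0=1$ and

$$P_{i+1}(x,v)=Q_i\Big\{\frac{x-x_0}{h_i},\frac{v-p(x)}{h_i^\beta}\Big\}\,P_i(x,v)^{\rho_i}.$$

By induction, as in the composition rule,

$$P_i\{x_0,g(x_0)\}=1,\qquad|P_i\{x,g(x)\}|\le\min(1,h_i/|x-x_0|). \tag{A4}$$

The factor involving $Q_i$ has size at most $C(i+1)$. Hence $N(P_i)\le Ci^2\prod_{l<i}\rho_l$.

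We next control $P_i$ off the graph. Let $\sigma_i$ be the sum of the reciprocal moduli of the complex roots of $u\mapsto P_i\{x_0,g(x_0)+u\}$, counted with multiplicity. The polynomial $Q_i(0,\cdot)$ has constant term one and bounded size, so its roots are bounded away from zero. Therefore

$$\sigma_{i+1}\le(6/\kappa)\sigma_i+Ch_i^{-\beta}.$$

Since $6/\kappa\le\kappa^{-\beta}/2$, it follows that $\sigma_i\le Ch_i^{-\beta}$.

Let $s=\lceil k^\zeta\rceil$, and consider an index $i$ with $k^{-\gamma(1-2\zeta)}\le h_i\le k^{-1/2}$. Put

$$P(x,v)=\Big[q_s\Big(\frac{x-x_0}{2h_i}\Big)P_i(x,v)^{2s}\Big]^{r+1}\{v-p(x)\}.$$

By (A3), $N(P)\le Ck^{1-\zeta}(\log k)^2\le k$. By (A4) and the bound for plain peaks, the bracket is at most $\min\{1,2h_i/(s|x-x_0|)\}$ in modulus on the graph of $g$. As $r+1>\beta$,

$$\sup_x|P\{x,g(x)\}|\le L(2h_i/s)^\beta.$$

Write $\Delta=|\hat g(x_0)-g(x_0)|$. Choose $C_2\ge1$ so that $4(r+1)\sigma_i\le C_2h_i^{-\beta}$ for all $i$, and suppose that

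$$\Delta\le h_i^\beta/(C_2s). \tag{A5}$$

Factorizing $P_i(x_0,\cdot)$ over its roots gives

$$|P\{x_0,\hat g(x_0)\}|\ge\{1-2s(r+1)\sigma_i\Delta\}\Delta\ge\Delta/2.$$

So (A1) yields

$$\Delta\le4L(2h_i/s)^\beta+4e^{-k}\le h_{i+1}^\beta/(C_2s)$$

for large $k$, because $\beta>1$. This is (A5) for $i+1$.

By (A2), (A5) holds at the first $i$ with $h_i\le k^{-1/2}$. It therefore holds at the first $i$ with $h_i<k^{-\gamma(1-2\zeta)}$, which proves the lemma. ∎

### Peaks on rough intervals

In the next two lemmas, $\|g\|_\beta\le L$ and $I$ is a dyadic interval. We write $f$ for the function $f_{|I|}$ formed at the midpoint of $I$, so that $I$ corresponds to $|y|\le1/2$.

**Lemma 3.** *For every sufficiently large integer $s$ there is a $T_0$ such that, if $I$ is $(c_0,T_0)$-rough, every polynomial $U$ of degree at most $s$ satisfies*

$$\sup_{|y|\le1/8}|U\{y,f(y)\}|\ge e^{-s^{3/2}}|U|_1.$$

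*The threshold for $s$ depends only on $\beta,L,c_0$, and $T_0$ only on $\beta$ and $s$.*

*Proof.* Suppose that $|U|_1=1$ and that $|U\{y,f(y)\}|<\omega=e^{-s^{3/2}}$ for $|y|\le1/8$. We show that $f$ is then too close to a smooth function on some short interval. The subdivision by Bézout's theorem follows Bombieri & Pila (1989).

Write $U=\sum_ba_b(y)v^b$. Some $a_b$ has $|a_b|_1\ge1/(s+1)$. By Remez's inequality, $|a_b|\ge e^{-Cs}$ on at least half of $[-1/8,1/8]$. That set has at most $s+1$ components, so it contains an interval $I_1$ of length at least $c/s$.

For $y\in I_1$, Remez's inequality in $v$ shows that the set $\{v:|v|\le L+1,\ |U(y,v)|\le\omega\}$ has measure at most $Ce^{-\sqrt s}$. There is thus a smallest $\varphi(y)>f(y)$ with $|U\{y,\varphi(y)\}|=\omega$, and

$$0<\varphi(y)-f(y)\le Ce^{-\sqrt s}\le1. \tag{A6}$$

Let $R$ be the square-free part of $U^2-\omega^2$. The resultant in $v$ of $R$ and $\partial_vR$ is a nonzero polynomial in $y$ of degree at most $4s^2$. It has no zero on some interval $I_2\subset I_1$ of length at least $cs^{-3}$. Over $I_2$, the real roots of $R(y,\cdot)$ form disjoint analytic branches. The continuous function $f$ meets none of them, so $\varphi$ is a single branch.

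Implicit differentiation gives

$$\varphi^{(r+1)}=R_1(y,\varphi)/\{\partial_vR(y,\varphi)\}^{2r+1}$$

for a polynomial $R_1$ of degree at most $Cs$. Put $\Omega=s^{7(r+1)}$. The graph of $\varphi$ lies in one irreducible component of $R=0$. By Bézout's theorem, $|\varphi^{(r+1)}|=\Omega$ holds either throughout $I_2$ or at no more than $Cs^2$ points. So $|\varphi^{(r+1)}|-\Omega$ does not change sign on some interval $I_3\subset I_2$ of length $s^{-6}$.

Since $|\varphi|\le L+1$, the mean value theorem for a difference of order $r+1$ gives a point of $I_3$ at which $|\varphi^{(r+1)}|\le Cs^{6(r+1)}<\Omega$. Hence $|\varphi^{(r+1)}|\le\Omega$ throughout $I_3$.

Take $T_0=\lceil C_3\log_2s\rceil$ with $C_3=8(r+1)/(r+1-\beta)$. Then $I_3$ contains the rescaled image of a dyadic subinterval of $I$ of relative length $2^{-T_0}$. Roughness, Taylor's theorem and (A6) give

$$c_02^{-T_0\beta}\le\Omega\,2^{-T_0(r+1)}+Ce^{-\sqrt s}.$$

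This is false for large $s$. ∎

**Lemma 4.** *There are $T$, $C_1$ and $\kappa_0\in[2^{-T},1)$, depending only on $\beta,L,c_0$, with the following property. Every $(c_0,T)$-rough interval $I$ contains a dyadic interval $I^*$ of length $2^{-T}|I|$ such that, at each $x_0\in I^*$, there is a peak at scale $|I|$ of width $\kappa_0$, size at most $C_1$ and order at most $1/(12\kappa_0)$.*

*Proof.* We first find a polynomial that is steep along the graph. Let $s$ be large, put $t=\lceil50s^{3/2}\rceil$, and require $T\ge T_0$. For nonzero $U$ of degree at most $s$, let

$$Z(y)=(1-y^2)^t\,U\{y,f(y)\}.$$

By Lemma 3,

$$\sup_{|y|\le1/8}|Z|\ \ge\ (63/64)^te^{-s^{3/2}}|U|_1\ >\ (15/16)^t(1+L)^s|U|_1\ \ge\sup_{1/4\le|y|\le1/2}|Z|.$$

So the maximum of $|Z|$ over $[-1/2,1/2]$ is positive and is attained in $[-1/4,1/4]$.

The polynomials $U$ form a space of dimension $(s+1)(s+2)/2$. We may therefore choose $U\ne0$ so that $Z$ vanishes at $\lceil s^2/2\rceil+1$ equally spaced points running from $-1/4$ to $1/4$. Scale $U$ so that the maximum is one. The mean value theorem then gives a point $y_1\in[-1/4,1/4]$ with $|Z'(y_1)|\ge2s^2$.

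The display also shows that $|U|_1\le e^{2t}$. Since $\beta>1$, the derivative $Z'$ has a modulus of continuity on $[-1/2,1/2]$ that depends only on $s,\beta,L$. So there is a $b\in(0,1/16]$, depending only on these, such that $|Z'|\ge s^2$ on $|y-y_1|\le3b$.

Now let $x_0$ correspond to a point $y_0$ with $|y_0-y_1|\le b$. Put

$$U_0(y)=\{Z(y_0+y)-Z(y_0)\}/2.$$

The function $f(y_0+y)$ equals the function $f_{|I|}(y)$ formed at $x_0$, plus the Taylor polynomial of $f$ at $y_0$. Hence $U_0$ is a polynomial of bounded size in the local coordinates at $x_0$. It vanishes at $y=0$ and satisfies

$$|U_0(y)|\ge s^2|y|/2\quad(|y|\le2b),\qquad|U_0(y)|\le1\quad(|y|\le1/8).$$

The bounds $|U|_1\le e^{2t}$ and $|f(y)|\le L|y|^\beta$ also give

$$2\max\{1,|U_0(y)|\}\le(16|y|)^{C_4t}\quad(|y|\ge1/8),$$

where the integer $C_4$ depends only on $\beta$ and $L$, and not on $s$.

Let $A_0$ and $A_1$ be plain peaks of widths $1/16$ and $b$. For a large integer $\ell$, put $\kappa_0=2/(\ell s^2)$ and $j=\lceil\log_2(1/\kappa_0)\rceil+1$, and define

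$$A=q_\ell(U_0)\,A_0^{C_4t\ell}\,A_1^j.$$

By Chebyshev's inequality, the product of the first two factors is bounded by one. So $A$ is a peak. For $|y|\le2b$, the first factor is at most $\kappa_0/|y|$ in modulus. For $|y|\ge2b$, the last factor is at most $2^{1-j}b/|y|\le\kappa_0/|y|$. Thus $A$ has width $\kappa_0$.

Its order $\rho$ satisfies

$$\kappa_0\rho\le192\,C_4\,t/s^2+6j\kappa_0/b.$$

Since $t/s^2\to0$, we can fix $s$ so that the first term is at most $1/24$. We then fix $\ell$ so that the second is at most $1/24$. Finally, take $T\ge T_0$ with $2^{-T}\le\min(b,\kappa_0)$. The admissible points $x_0$ then include a dyadic interval of the required length. ∎

### Proof of Theorem 2

*Part (a).* If $\|g-g_0\|_\beta\le c_0/2$, every interval that is $(c_0,T)$-rough for $g_0$ is $(c_0/2,T)$-rough for $g$. So the set of rough functions is open, and the constants in the definition are uniform on this neighbourhood.

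The $\psi_I$ are orthogonal to each other and to polynomials of degree at most $r$. Define

$$\theta_I(g)=|I|^{-\beta}\int g\psi_I\Big/\int\psi_I^2.$$

Then $E_I(g)\ge c|\theta_I(g)||I|^\beta$, and the function (4) has $\theta_I=\theta_I(g_1)+\xi_I$. As $\beta$ is not an integer, the series in (4) has norm at most $C\sup|\xi_I|$ (Daubechies, 1992, Ch. 9).

Choosing $\xi_I=\pm\tau$ with the sign of $\theta_I(g_1)$ gives a function satisfying (3) within $C\tau$ of $g_1$. This proves density.

For random $\xi_I$, the events $|\theta_I|\ge\tau/2$ are independent, each with probability at least $1/2$. Fix $T$ and $x$, and put $c_0=c\tau/2$. Each of the $\nu$ intervals in the definition is $(c_0,T)$-rough if these events occur on its next $T$ generations. These $\nu$ sufficient conditions are independent, and each has probability at least $\pi_T=2^{-2^{T+1}}$.

By Hoeffding's inequality and Fubini's theorem, the set of $x$ with fewer than $\pi_T\nu/2$ rough intervals has expected measure at most $e^{-c\nu}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely its measure is at most $e^{-c\nu/2}$ for all large $\nu$. A sufficiently small $\alpha$ then works for all $\nu$. There are countably many $T$, so (4) is almost surely rough.

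*Part (b).* Choose a ball on which $L$ and the roughness constants are uniform, and take $T$ and $\kappa_0$ from Lemma 4. Fix $g$ in the ball, and fix one $I^*$ in each rough $I$. Say that level $u$ is a *success* for $x_0$ if the dyadic interval $I$ of length $2^{-uT}$ containing $x_0$ is rough and $x_0\in I^*$.

Let $x_0$ be uniform on $[0,1]$. Given that $x_0\in I$, success has probability $2^{-T}$ if $I$ is rough and zero otherwise. Thus the number of successes, minus $2^{-T}$ times the number of rough levels, is a martingale with increments bounded by one. Put $\alpha'=2^{-T-1}\alpha$. By Azuma's inequality and roughness, at least $\alpha'\nu$ of the first $\nu$ levels are successes, outside a set of measure at most $Ce^{-c\nu}$.

Choose an integer $D\ge2$ so large that $2^{\alpha'D}\ge12$ and that $\kappa=2^{-TD}$ satisfies $12\kappa^{\beta-1}\le1$. To pass from scale $\kappa^l$ to scale $\kappa^{l+1}$, use the peak of Lemma 4 at each success among levels $lD,\dots,(l+1)D-1$. The ranges of scales covered by these peaks do not overlap, because $\kappa_0\ge2^{-T}$.

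If there are $u_l$ such successes, at most $u_l+1$ plain peaks fill the gaps. Composition gives a peak at scale $\kappa^l$ of width $\kappa$, bounded size, and order

$$\rho_l\le6^{u_l+1}12^{-u_l}/\kappa=6\cdot2^{-u_l}/\kappa.$$

Therefore, outside a set of measure at most $Ce^{-ci}$,

$$\prod_{l<i}\rho_l\le6^i\,2^{-\alpha'Di}\kappa^{-i}\le(2\kappa)^{-i}=\kappa^{-i/\gamma},\qquad\gamma=\frac{TD}{TD-1}>1.$$

Summing over $i$ with $\kappa^i\le k^{-1/2}$ shows that (A3) holds outside a set of measure at most $Ck^{-c}$. Use (A2) on that set and Lemma 2 off it. Together with Lemma 1, this gives

$$\mathrm{IMSE}(\hat g)\le k^{-2\beta\gamma(1-2\zeta)}+Cf_{\max}k^{-2\beta-c}+B^2(n^{-1/4}+e^{-J}).$$

Choose $\zeta$ with $\gamma(1-2\zeta)>1$, and recall that $k=(\log n)^{1-o(1)}$. ∎

### Proof of Theorem 3(b)

Let $K$ be large, put $\kappa=K^{-2}$, and take $\delta\le\tau K^{-\beta-3}$ small enough to define a ball. Fix $g$ in the ball, a point $x_0$, and a scale $h=\kappa^i$. We construct a peak of width $\kappa$ and order at most $CK(\log K)^2$, with $C$ depending only on $\beta$.

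*Isolating one cosine.* In the coordinate $y=(x-x_0)/h$, term $i$ of (5) is $\tau(h/K)^\beta\cos(Ky+\theta_0)$ for some $\theta_0$. Put $r'=\lceil2\beta\rceil+3$. Subtract three polynomials from $g$: the polynomial $g_1$, the Taylor polynomial of degree $r'-1$ of the terms $l<i$, and the Taylor polynomial of degree $r$ of $g-g_0$. Then divide by $\tau(h/K)^\beta$.

The result $U_0(y)$ satisfies, for large $K$,

$$|U_0(y)-\cos(Ky+\theta_0)|\le\sum_{u\ge1}K^{2u\beta}(K^{-u}|y|)^{r'}+2K^{-2\beta}+K^{-3}|y|^\beta\le K^{-2}\max(1,|y|/2)^{r'}.$$

The three terms come from $l<i$, from $l>i$ and from $g-g_0$. The last inequality uses $\beta>1$.

The function $U_0$ equals $K^\beta f_h(y)/\tau$ plus a polynomial in $y$ of bounded degree. That polynomial is bounded on an interval of length one within $[-1,1]$, so its coefficients are bounded uniformly in $g$, $x_0$ and $i$.

Put $U=U_0/(1+K^{-2})$, so that $|U|\le\max(1,|y|/2)^{r'}$. The inequality $|\arccos u-\arccos u'|\le\pi(|u-u'|/2)^{1/2}$ gives

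$$|\arccos U(y)-\arccos\cos(Ky+\theta_0)|\le\pi/K\quad(|y|\le2). \tag{A7}$$

*A peak in the phase.* Let $\Phi(\theta)=[\sin(K\theta/2)/\{K\sin(\theta/2)\}]^2$ and $\vartheta=\arccos U(0)$. Define a polynomial $q$ of degree at most $2K$ by

$$q(\cos\theta)=1-\{1-\Phi(\theta-\vartheta)\}\{1-\Phi(\theta+\vartheta)\}.$$

Then $0\le q\le1$ on $[-1,1]$ and $q\{U(0)\}=1$. Also $q(\cos\theta)\le1/2$ when $\theta\in[0,\pi]$ and $|\theta-\vartheta|\ge2\pi/K$. By Chebyshev's inequality,

$$A(y)=q\{U(y)\}\max(1,|y|)^{-2Kr'}$$

is a peak.

Put $b=13/K^2$, and let $Ky_*$ be the representative of $-2\theta_0$ modulo $2\pi$ in $(-\pi,\pi]$. By (A7), if $|y|\le2$ and $|A(y)|>1/2$, then $Ky+\theta_0$ is within $4\pi/K$ of $\pm\theta_0$ modulo $2\pi$. Hence

$$|A(y)|\le1/2\quad\text{if }\ b\le|y|\le2/K\ \text{ and }\ |y-y_*|\ge b. \tag{A8}$$

*Removing the other maxima.* Let $j=\lceil2\log_2K\rceil+1$. We use the following rule. Suppose that a peak $A'$ has width $a$, that $K^{-2}\le a'\le1$, and that $|A|\le1/2$ on $a'\le|y|\le2a$. Then $(AA')^j$ has width $a'$. Indeed, it is at most $2^{-j}\le a'/|y|$ on that range, and at most $2^{1-j}a/|y|\le a'/|y|$ for $|y|\ge2a$.

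Start from a plain peak of width $1/K$. By (A8), the rule gives a peak of width $a_*=|y_*|+b$.

If $|y_*|\le2b$, this width is at most $3b$. Otherwise, compose with a plain peak of width $1/6$ to reach width $a_*/6$. In this case $a_*/3\le\min(|y_*|-b,\,2/K)$, so (A8) and the rule give width $b$.

In both cases, composing with a plain peak of width $1/39$ gives width $K^{-2}$. The rule was used at most twice, so the order is at most $CK(\log K)^2$. The size is bounded uniformly in $g$, $x_0$ and $i$.

For large $K$, Lemma 2 now applies at every regular point with

$$\gamma=\frac{2\log K}{\log\{CK(\log K)^2\}}.$$

This tends to $2$ as $K\to\infty$. Take $K$ large and $\zeta$ small, and apply Lemma 1. ∎

### Proofs of Theorems 1(c), 3(a) and 4

**Lemma 5.** *Fix $v_0\in(0,B)$. There is a $C$ with the following property. Suppose that two laws of a mean and variance $(X,V)$ on $[0,1]\times[v_0,B]$ have the same moments $E(X^aV^b)$ for all $a,b\le D_n=\lceil C\log n\rceil$. Then the corresponding laws of the data are within $1/2$ in total variation.*

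*Proof.* Regard the joint density of $m$ independent $N(x,v)$ variables as a function of $(x,v)$ with values in $L^1(\mathbb R^m)$. It extends holomorphically to $x\in\mathbb C$ and $\operatorname{Re}v>0$. Its double Chebyshev series on the rectangle therefore converges geometrically.

Truncation at degree $D_n$ in each variable leaves a uniform $L^1$ error of at most $1/(2n)$ if $C$ is large. The truncated series has the same mean under both laws. So the laws for one gene are within $1/(2n)$ in total variation, and the laws for $n$ genes are within $1/2$. ∎

Take $F$ uniform and $v_0=\min g_0-\delta$. Suppose that two functions $g_*\pm w$ in the ball give matching moments as in Lemma 5. Le Cam's two-point inequality then bounds the minimax risk below by $\frac14\int w^2$. It remains to construct $w$ in each case.

*Theorem 1(c).* The ball contains a smaller ball centred at a polynomial $g_*$. Write $2x-1=\cos\theta$ with $\theta\in[0,\pi]$, and put

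$$w(x)=c\,\ell^{-\beta}\{x(1-x)\}^{r+1}\sin(\ell\theta). \tag{A9}$$

For $l\le r+1$, its $l$th derivative is bounded by $Cc\,\ell^{l-\beta}$. So $\|w\|_\beta\le Cc$, and $g_*\pm w$ lie in the ball for small $c$. Also $\int w^2$ is of exact order $\ell^{-2\beta}$.

Each difference of moments is a sum of integrals of an odd power of $\sin(\ell\theta)$ against a polynomial of degree at most $CD_n$. An odd power is a linear combination of the functions $\sin(u\ell\theta)$, $u\ge1$. Since $|dx|=\frac12\sin\theta\,d\theta$, these functions are orthogonal to polynomials of degree less than $\ell-1$. Taking $\ell=\lceil CD_n\rceil+2$ matches the moments and proves the bound.

*Theorem 4.* Let $V$ take only the values $v_0$ and $B$, with conditional mean $g(X)$. Then $E(V^b\mid X)$ is affine in $g(X)$. Take $w$ from (A9) with $\ell=D_n+2$. The functions $g_0\pm w$ give matching moments, whatever the centre $g_0$.

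*Theorem 3(a).* We smooth the construction of Hobby & Rice (1965). Let $\ell=(D_n+1)^2$. For a unit vector $u\in\mathbb R^{\ell+1}$, divide $[0,1]$ into consecutive intervals of lengths $u_1^2,\dots,u_{\ell+1}^2$. Let $\varsigma_u$ equal $\operatorname{sign}(u_l)$ on the $l$th interval and zero outside $[0,1]$.

Let $\chi$ be a smooth probability density supported on $[-1/8,1/8]$, and put

$$w_u(x)=c\,\ell^{-\beta}\int\varsigma_u(x-y/\ell)\chi(y)\,dy.$$

For small $c$ we have $\|w_u\|_\beta\le\delta$. Moreover $|w_u|=c\ell^{-\beta}$ on at least half of $[0,1]$.

The map $u\mapsto w_u$ is odd, and continuous in the uniform norm. Apply the Borsuk–Ulam theorem to the $\ell$ moments of $\{X,(g_0+w_u)(X)\}$. It gives a $u$ for which $g_0+w_u$ and $g_0-w_u$ have matching moments. The minimax risk is therefore at least $c\ell^{-2\beta}\ge c(\log n)^{-4\beta}$. ∎

### Proof of Corollary 1

The sampling model enters only through Lemmas 1 and 5. In model (6), the Hermite product has conditional mean $X_i^ag^b(X_i)$ and second moment at most $e^{Cd\log d}$ for $a+b\le2d$, which gives Lemma 1. The bivariate normal density is an entire $L^1$-valued function of its mean, which gives Lemma 5. ∎
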